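# On Leadership Extinction in Opinion Dynamics on Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion-leadership model of Alutto, Zino, Johansson, and Fontan, agents gain leadership from strong opinions, with conviction weights $\rho_i$, and lose it through misalignment. We ask whether a whole group can lose its leadership. We consider strongly connected networks with nonzero initial opinions. Every leaderless equilibrium is unstable, and yet one of them can have a large basin of attraction. For two opposed, nearly homogeneous camps with sufficiently weak convictions, we locate the boundary between persistence and extinction. If the minority is convinced enough to outweigh the majority, all opinions and leadership levels vanish at rate $t^{-1/2}$, from every initial leadership vector in a prescribed compact subset of $(0,1)^n$. For general parameters, extinction can withstand small relative payoff perturbations only if $\max_i\rho_i^{-1/2}-\min_i\rho_i^{-1/2}>1/2$. The constant $1/2$ is optimal.

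## I. Introduction

The outcome of a group discussion depends on how firmly people hold to their initial views. In the Friedkin–Johnsen model [1] and in Taylor's continuous-time model [2], this attachment is a fixed parameter. Later models let susceptibility depend on the current opinion [3], or let self-confidence respond to past influence [4].

Alutto, Zino, Johansson, and Fontan [5] interpret attachment as leadership and let it evolve by a replicator equation. They give sufficient conditions for an agent with conviction $\rho_i>1$ to become a leader, and for other agents then to remain followers. They also state, leaving the proof open, that equilibria made up entirely of complete followers are unstable. This suggests that some leadership always survives, apart from exceptional initial conditions.

To our knowledge, that expectation has not been examined. Instability of the origin is studied in [6] for a different leadership equation. Vanishing attachment is studied in [7], but there the decay is prescribed rather than produced by the dynamics. Instability alone does not settle the matter, since an unstable equilibrium can be an attractor in the sense of Milnor [8].

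We therefore ask: *when does the leadership of all agents die out?* After proving the instability statement of [5] for strongly connected networks with nonzero initial opinions, we obtain three results in that setting.

1. Take two opposed, nearly homogeneous camps, with total eigenvector centralities $\pi_+>\pi_-$ and convictions $\rho_\pm$. In the limit of weak conviction, leadership dies out if $\pi_+\sqrt{\rho_+}<\pi_-\sqrt{\rho_-}$ and persists under the reverse inequality. This holds on every network, and the initial leadership need not be small (Theorem 1).
2. If the numbers $\rho_i^{-1/2}$ lie in an interval of length $1/2$, then an arbitrarily small relative change of the payoffs can prevent extinction. No camp structure or weak conviction is assumed (Theorem 2).
3. No larger length has this property (Theorem 3).

Section II recalls the model and defines extinction. Section III collects general facts, Section IV proves the three theorems, and Section V lists open questions.

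## II. Leadership-Opinion Model

### A. State variables and dynamics

There are $n\ge2$ agents, who interact through a nonnegative row-stochastic matrix $W$. Let $L=I-W$. Agent $i$ has an opinion $x_i\in[-1,1]$, a leadership level $y_i\in[0,1]$, and a conviction $\rho_i>0$. Write $p=x(0)$. With products and powers of vectors taken entrywise, we study

$$
\begin{aligned}
\dot x&=-(\mathbf 1-y)\,Lx-y\,(x-p),\\
\dot y&=y\,(\mathbf 1-y)\,h,\qquad h=\rho x^2-(\mathbf 1+w)(Lx)^2 .
\end{aligned}\tag{1}
$$

The model of [5] is the case $w=0$. The input $w(t)$ is a relative perturbation of the payoff for following. It is piecewise continuous, with $|w_i(t)|\le1/2$.

**Assumption 1.** $W$ is irreducible, $p\in[-1,1]^n$ has no zero entry, and $y(0)\in(0,1)^n$.

Since $\dot x=-x+(\mathbf 1-y)Wx+yp$, all opinions stay in $[\min_jp_j,\max_jp_j]$. Since $h$ is bounded, $y(t)$ stays in $(0,1)^n$.

### B. Extinction

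We say that leadership *goes extinct* if $y(t)\to0$. Extinction from a given initial condition is *robust* if, for some $\delta>0$, it occurs for every input with $|w_i(t)|\le\delta$. The *conviction spread* is

$$\Delta=\max_i\rho_i^{-1/2}-\min_i\rho_i^{-1/2}.$$

### C. Notation and basic identities

Let $\pi>0$ satisfy $\pi^\top W=\pi^\top$ and $\pi^\top\mathbf 1=1$. We use the inner product $\langle a,b\rangle=\sum_i\pi_ia_ib_i$, its norm $\|\cdot\|$, and the projection $a^\perp=a-(\pi^\top a)\mathbf 1$.

| Symbol | Meaning |
|---|---|
| $d=Lx$ | misalignment |
| $q=y\,(p-Wx)$ | pull toward the initial opinions |
| $v=\dot x=q-d$ | opinion velocity |
| $c=\pi^\top x$ | mean opinion |
| $m=\dot c=\pi^\top v=\pi^\top q$ | mean velocity |
| $Y=\pi^\top y$ | mean leadership |

Differentiation gives

$$\dot q=(\mathbf 1-y)hq-y\,Wv,\qquad \dot v=-Lv+\dot q. \tag{2}$$

Jensen's inequality gives $\|Wa\|\le\|a\|$, which is equivalent to

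$$\langle a,La\rangle\ge\tfrac12\|La\|^2. \tag{3}$$

By irreducibility, $\langle a,La\rangle\ge\lambda_0\|a^\perp\|^2$ for some $\lambda_0>0$. With $D^+$ denoting the upper Dini derivative, it follows that

$$D^+\|x^\perp\|\le-\lambda_0\|x^\perp\|+\|q\|,\qquad D^+\|v^\perp\|\le-\lambda_0\|v^\perp\|+\|\dot q\|. \tag{4}$$

The letter $C$ denotes a positive constant that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$.

To trap a solution in a set defined by inequalities, we show that they all hold strictly at some time and that the derivative points strictly inward on each face. Our derivative bounds are continuous in the state and uniform in $w$, so there can be no first time at which a face is reached.

## III. General Results on the Model

We first show that a group which loses its leadership also becomes neutral. In this section $p$ is a fixed parameter, and the initial opinion vector may be any point of $[-1,1]^n$.

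**Lemma 1.** *Let $W$ be irreducible, $y(0)\ne0$, and $y(t)\to0$. Then:*

*(i) $\|x^\perp\|+\|v\|\le CY$ for large $t$, and $\int_0^\infty Y\,dt=\infty$;*

*(ii) $x(t)\to0$ and $\|v^\perp\|=o(Y)$.*

*Part (i) also holds when $\rho=0$.*

*Proof.* Since $\|q\|\le CY\to0$, (4) gives $x^\perp\to0$. Hence $d\to0$ and $\dot Y\ge-o(1)Y$. Using (4) again,

$$D^+\frac{\|x^\perp\|}{Y}\le-(\lambda_0-o(1))\frac{\|x^\perp\|}{Y}+C.$$

Thus $x^\perp$, $d$ and $v$ are $O(Y)$. Then $\dot Y\ge-CY^3$, so $Y\ge t^{-1/2}/C$ for large $t$. This proves (i).

Fix $\varepsilon>0$. At large times, $|c|\ge\varepsilon$ implies $\dot Y\ge\frac12\rho_{\min}\varepsilon^2Y$, while $|\dot c|\le2Y$ always holds. Each late interval on which $|c|\ge\varepsilon$ is therefore finite, and $c$ varies on it by at most $4\sup Y/(\rho_{\min}\varepsilon^2)=o(1)$. Hence $\limsup|c|\le\varepsilon$, and so $x\to0$.

Now $h\to0$ and $v\to0$, so $\dot q=o(Y)$ by (2). The ratio argument above, applied to $\|v^\perp\|/Y$, completes the proof. ∎

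The next statement is the one announced in [5].

**Proposition 1.** *If $W$ is irreducible and $p\neq0$, every equilibrium of the unperturbed model with $y=0$ is Lyapunov unstable.*

*Proof.* Such an equilibrium has $x=c^*\mathbf 1$. If $c^*\ne0$, then $\dot y_i\ge y_i/C$ near it, which gives instability.

Let $c^*=0$, and suppose that $p_1\ne0$. Start from $x=0$ with $y_1>0$ arbitrarily small and all other $y_j=0$. If $\max_j|x_j|\le|p_1|/2$ forever, then $\dot c=Y(p_1-(Wx)_1)$ has constant sign and modulus at least $Y|p_1|/2$. Hence $\int Y<\infty$. Since $Y$ is Lipschitz, it tends to zero, contradicting Lemma 1(i). ∎

## IV. Leadership Extinction

### A. Extinction and persistence for two camps

Split the agents into nonempty camps $\mathcal V_+$ and $\mathcal V_-$, with centralities $\pi_\pm=\sum_{i\in\mathcal V_\pm}\pi_i$. Fix numbers $-1\le p_-<0<p_+\le1$ and $r_\pm>0$.

**Assumption 2.** We have $\pi_+>\pi_-$ and $\pi_+r_+\ne\pi_-r_-$. For a small parameter $\kappa$ and all $i\in\mathcal V_\pm$,

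$$|p_i-p_\pm|\le\kappa^2,\qquad|\sqrt{\rho_i}-\kappa r_\pm|\le\kappa^2,\qquad|w_i(t)|\le\kappa .$$

Giving the majority the positive opinion loses no generality, because (1) is symmetric under $(x,p)\mapsto(-x,-p)$. In the lemmas we also allow $\kappa=0$. Constants may depend on $W$, the camps, $p_\pm$ and $r_\pm$, but not on $\kappa$ or $y(0)$.

Define

$$
Y_\pm=\sum_{i\in\mathcal V_\pm}\pi_iy_i\frac{p_i}{p_\pm},\qquad
g=\frac{p_+Y_++p_-Y_-}{Y_++Y_-},\qquad
f=\frac{(p_+-p_-)Y_+Y_-}{Y_++Y_-}.
$$

Here $g$ is the compromise between the camps, and $f$ is the total pull that each camp exerts at that compromise. Indeed, $p_\pm-g=\pm f/Y_\pm$. Note also that $f\asymp\min(Y_+,Y_-)$. Further, set

$$
\phi=\frac{\kappa g}{f},\qquad N=\frac{\|v\|}{f^2},\qquad R_\pm=\max_{i,j\in\mathcal V_\pm}\log\frac{y_i}{y_j},\qquad H_\pm=\frac{\dot Y_\pm}{Y_\pm},
$$

and $\theta_i=y_i/Y_\pm\le C$ for $i\in\mathcal V_\pm$. A direct calculation gives

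$$
\phi=\frac{\kappa}{p_+-p_-}\Big(\frac{p_+}{Y_-}-\frac{|p_-|}{Y_+}\Big),\qquad
\dot\phi=\frac{\kappa}{p_+-p_-}\Big(\frac{|p_-|}{Y_+}H_+-\frac{p_+}{Y_-}H_-\Big). \tag{5}
$$

Let $\psi_\pm(\phi)=r_\pm^2\phi^2-\pi_\pm^{-2}$. These functions are affine in $\phi^2$, and $\psi_+(0)>\psi_-(0)$. We can thus fix $\bar\phi$ slightly larger than $1/(\pi_-r_-)$ so that $\psi_-(\bar\phi)>0$ and, on $[0,\bar\phi]$,

$$
\psi_+<0\ \text{ if }\pi_+r_+<\pi_-r_-,\qquad \psi_+>\psi_-\ \text{ if }\pi_+r_+>\pi_-r_- . \tag{6}
$$

The next lemma expresses the leadership dynamics in these variables.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There are constants $C_0,\lambda>0$ such that, with $M=4C_0/\lambda$, the following statements hold for small $\kappa\ge0$ whenever $|\phi|\le\bar\phi$.*

*(a) If $\kappa\|v\|\le Yf$, then*

$$D^+N\le C_0Y-\big(\lambda Y-C_0(f^2+\|v\|^2)\big)N. \tag{7}$$

*(b) If $N\le M$, then $x=g\mathbf 1+O(f)$ and, for $i\in\mathcal V_\pm$,*

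$$\dot y_i/y_i=f^2\big[r_\pm^2\phi^2-\theta_i^2+O(y_i+f+\kappa)\big], \tag{8}$$

$$D^+R_\pm\le f^2\big[-\tfrac14(1-e^{-2R_\pm})+O(Y_\pm+\kappa)\big], \tag{9}$$

$$H_\pm=f^2\big[\psi_\pm(\phi)+O(R_\pm+Y_\pm+\kappa)\big]. \tag{10}$$

*Proof.* We first note that $\kappa Y\le Cf$. If $|g|\ge\frac12\min(p_+,|p_-|)$, this follows from $|\phi|\le\bar\phi$. Otherwise it follows from $f/Y_\pm=|p_\pm-g|$.

All opinions lie in $[p_--\kappa^2,p_++\kappa^2]$, so $\pm q_i\ge-2\kappa^2y_i\ge-Cf$ on $\mathcal V_\pm$. On the camp with smaller $Y_\pm$ we also have $|q_i|\le2y_i\le Cf$. The identity $\pi^\top q=\pi^\top v$ then bounds $q$ on the other camp. Since $d=q-v$,

$$\|q\|+\|d\|+\|x^\perp\|\le C(f+\|v\|). \tag{11}$$

Next, $m=\pi^\top q=(Y_++Y_-)g-Yc+O(Y\|x^\perp\|)$. Here $Y_++Y_-=Y(1+O(\kappa^2))$ and $\kappa|g|\le Cf$. Therefore

$$\|x-g\mathbf 1\|\le C(f+\|v\|/Y). \tag{12}$$

(a) By (12), $\kappa\|x\|\le Cf$. Hence $\|h\|$ and $|\dot f|/f$ are at most $C(f+\|v\|)^2$. With $a=(|v_i|)_i$, we have

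$$\langle v,v-(\mathbf 1-y)Wv\rangle\ge\langle a,La\rangle+\langle ya,Wa\rangle\ge\lambda Y\|v\|^2$$

for some $\lambda>0$. To see the last inequality, normalize $\|a\|=1$ and note that both terms are nonnegative. If $\min_ia_i\ge1/2$, the second term is at least $Y/4$. Otherwise $a$ lies in a compact set of nonconstant vectors, on which the first term has a positive minimum.

Now (2) and (11) give $D^+\|v\|\le-\lambda Y\|v\|+C(f^3+\|v\|^3)$. Differentiating $N$ and using $f\le CY$ yields (7).

(b) Here $\|v\|\le Mf^2\le CYf$, so $x=g\mathbf 1+O(f)$ by (12). Consequently,

$$\sqrt{\rho_i}\,x_i=f\big(r_\pm\phi+O(\kappa)\big),\qquad d_i=q_i-v_i=f\big(\pm\theta_i+O(y_i+f+\kappa)\big), \tag{13}$$

where we used $\kappa^2y_i\le C\kappa f$. This gives (8).

Since $\sum_{i\in\mathcal V_\pm}\pi_i\theta_i=1+O(\kappa^2)$, the largest $\theta_i$ in a camp is at least $1/2$, and $\theta_i=1/\pi_\pm+O(R_\pm+\kappa)$. Subtracting (8) for two extreme agents of a camp gives (9). Averaging (8) over the camp gives (10). ∎

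When convictions are weak, the early evolution is close to that with no conviction at all. The majority always wins this first stage.

**Lemma 3.** *Let Assumptions 1 and 2 hold with $\kappa=0$. Then $y\to0$, $\limsup N<M$, $R_\pm\to0$, and $Y_-/Y_+\to0$.*

*Proof.* The derivative of $\log(y_i/(1-y_i))$ is $-d_i^2$. So $y_i$ is nonincreasing, and its limit is positive exactly when $d_i$ is square integrable.

Suppose this happens for some $i\in\mathcal V_+$; the argument for $\mathcal V_-$ is the same with signs reversed. Put $\xi=p_+\mathbf 1-x\ge0$. The equation $\dot\xi_i=-y_i\xi_i+(1-y_i)d_i$ shows that $\xi_i$ is square integrable. For every $j$,

$$\dot\xi_j=-\xi_j+(1-y_j)(W\xi)_j+y_j(p_+-p_j), \tag{14}$$

and the last two terms are nonnegative. Thus $\xi_k(t+s)\ge e^{-s}\xi_k(t)$, and then

$$\xi_j(t+1)\ge e^{-1}(1-y_j(0))W_{jk}\,\xi_k(t).$$

By irreducibility, all entries of $\xi$, and hence of $d$, are square integrable. Every $y_j$ then has a positive limit. For $j\in\mathcal V_-$, (14) gives $\liminf\xi_j>0$, a contradiction. Therefore $y\to0$.

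By Lemma 1(i) and (7), eventually $D^+N\le Y(C_0-\lambda N/2)$, and $\int Y=\infty$. Thus $\limsup N\le M/2$. Since $y\to0$, (8) forces $\int f^2=\infty$. Then (9) gives $R_\pm\to0$, and (10) gives

$$H_+-H_-=f^2\big(\pi_-^{-2}-\pi_+^{-2}+o(1)\big).$$

Hence $Y_-/Y_+\to0$. ∎

We can now determine whether leadership survives.

**Theorem 1.** *Fix $W$, the camps, $p_\pm$, $r_\pm$, and a compact set $K\subset(0,1)^n$. There is $\kappa_0>0$ such that the following holds whenever Assumptions 1 and 2 are satisfied with $0<\kappa<\kappa_0$ and $y(0)\in K$.*

*(i) If $\pi_+r_+<\pi_-r_-$, leadership goes extinct robustly. Moreover, $\|x(t)\|$ and every $y_i(t)$ are of exact order $t^{-1/2}$ as $t\to\infty$.*

*(ii) If $\pi_+r_+>\pi_-r_-$, then $\liminf y_i(t)>0$ and $\liminf x_i(t)\ge p_+/2$ for every agent $i$.*

*Proof.* In each case we choose $\eta$ small, then $\varepsilon\le\eta^2$ small, and finally $\kappa_0$ small.

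(i) Consider the set

$$\Omega=\{N\le M,\ \ 0\le\phi\le\bar\phi,\ \ R_\pm\le\eta,\ \ Y_+\le\varepsilon\}.$$

In $\Omega$, (5) gives $Y_-\le CY_+$, so $f\le CY\le C\varepsilon$. Also $\kappa\|v\|\le\kappa Mf^2\le Yf$, so both parts of Lemma 2 apply. We check the faces.

- On $N=M$, we have $f^2+\|v\|^2\le C\varepsilon Y$, so (7) gives $D^+N\le-C_0Y<0$.
- On $R_\pm=\eta$, (9) gives $D^+R_\pm<0$.
- Throughout $\Omega$, (6) and (10) give $H_+\le-f^2/C$, so $Y_+$ decreases.
- On $\phi=\bar\phi$, we have $H_+<0<H_-$, so $\dot\phi<0$ by (5).
- On $\phi=0$, we have $|p_-|/Y_+=p_+/Y_-$ and $H_+>H_-$, so $\dot\phi>0$.

To show that the solution enters $\Omega$, fix $y^0\in K$. For $\kappa=0$ and $y(0)=y^0$, Lemma 3 provides a time $T$ at which $N<M$, $g>0$, $R_\pm<\eta$ and $Y_+<\varepsilon$. By continuous dependence, these inequalities persist for $y(0)$ near $y^0$ and small $\kappa>0$. Moreover $0<\phi(T)<\bar\phi$, since $f(T)$ stays bounded away from zero as $\kappa\to0$. Compactness of $K$ gives a common $\kappa_0$.

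In $\Omega$ we have $|H_\pm|\le Cf^2$. If $\int f^2$ were finite, then $Y_\pm$, and hence $f$, would have positive limits, which is absurd. Thus $\int f^2=\infty$, so $Y_+\to0$ and $y\to0$. This holds for all inputs with $|w_i|\le\kappa$, so extinction is robust.

Lemma 1 now gives $x\to0$, and hence $g\to0$. Eventually $y_i\asymp f\asymp Y_+$ and $-\dot Y_+\asymp Y_+^3$, so $y_i$ has order $t^{-1/2}$. Finally, $\|x\|\le(\bar\phi/\kappa+C)f$, while (13) gives $\|x\|\ge\|d\|/2\ge f/C$.

(ii) Consider instead

$$\Omega'=\Big\{N\le M,\ \ \phi\le\bar\phi,\ \ R_-\le\eta,\ \ Y_-\le\varepsilon,\ \ Y_-\le\eta\min_{i\in\mathcal V_+}y_i\Big\}.$$

In $\Omega'$ we have $Y_-\le C\eta Y_+$. Hence $g\ge3p_+/4$, $\phi>0$, and $f\asymp Y_-\le\varepsilon$. The faces $N=M$ and $R_-=\eta$ are treated as before. The others are as follows.

- On $Y_-=\varepsilon$, we have $\phi=O(\kappa/\varepsilon)$, so $H_-<0$ by (10).
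- On $\phi=\bar\phi$, (10) gives $H_-\ge f^2/C$ and (8) gives $|H_+|\le Cf^2$. Since $Y_-/Y_+\le C\eta$, (5) gives $\dot\phi<0$.
- Suppose that $Y_-=\eta y_i$, where $i$ minimizes $y_i$ on $\mathcal V_+$. Then $y_i\le\eta$ and $\theta_i\le1/\pi_++O(\kappa)$. By (6), (8) and (10), $\dot y_i/y_i\ge f^2(\psi_+(\phi)-C\eta)>H_-$.

The solution enters $\Omega'$ by Lemma 3 and continuous dependence, as in (i). There $f=\kappa g/\phi\ge\kappa/C$, so $y_i\ge\kappa/C$ for all $i$. Also $x_i=g+O(\varepsilon)\ge p_+/2$. ∎

**Remark 1.** By (10), the largest pull that a camp can sustain without losing leadership is about $\kappa\pi_\pm r_\pm|g|$. In case (i) the minority can sustain more, and it drags the compromise toward zero. At zero, conviction earns nothing. The majority spreads the same pull over more weight and so loses leadership more slowly, which stops the compromise from crossing. Both camps keep paying for misalignment, and both decline.

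**Remark 2.** Every strongly connected network with $n\ge3$ has a partition with $\pi_+>\pi_-$. On each such network, the unstable origin therefore attracts an open set of initial conditions, for an open set of convictions. The set $K$ may contain profiles in which everyone starts close to full leadership. For doubly stochastic $W$ and a 60–40 split, the boundary in Theorem 1 is $r_-^2/r_+^2=9/4$.

### B. A necessary condition for robust extinction

Theorem 1(i) uses unequal convictions. We now drop Assumption 2 and determine how unequal they must be. The constant $1/2$ comes from the following inequality.

**Lemma 4.** *Let $\Delta\le1/2$, $X\in\mathbb R^n$, and $D=LX$. If $\|\sqrt\rho\,X\|<\|D\|$, then $\langle\rho X,D\rangle>0$.*

*Proof.* Put $\alpha=\sqrt{\rho_{\min}\rho_{\max}}$. Both $\sqrt{\rho_i}/\alpha$ and $\rho_i^{-1/2}$ lie in $[\rho_{\max}^{-1/2},\rho_{\min}^{-1/2}]$. Hence $|\rho_i-\alpha|\le\alpha\Delta\sqrt{\rho_i}$. By the Cauchy–Schwarz inequality and (3),

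$$\langle\rho X,D\rangle\ge\alpha\langle X,LX\rangle-\alpha\Delta\|\sqrt\rho X\|\,\|D\|\ge\tfrac\alpha2\|D\|\big(\|D\|-\|\sqrt\rho X\|\big)>0.\qquad∎$$

In the proof below, the hypothesis of Lemma 4 says that leadership is declining on average. Its conclusion says that the mean opinion sits at a saddle, from which a small input can dislodge it. We measure leadership by a weighted geometric mean, a standard device in the theory of permanence [9].

**Theorem 2.** *Let Assumption 1 hold and let $\Delta\le1/2$. For every $\delta\in(0,1/2]$ there is a piecewise constant input with $-\delta\le w_i(t)\le0$ for which $y(t)\not\to0$. In particular, extinction is not robust from any such initial condition.*

*Proof.* Call such inputs admissible, and suppose that all of them give $y\to0$. We select times after which leadership can barely be raised, rescale the dynamics at those times, and reach a contradiction in the limit.

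*Step 1: choice of times.* Let $G=\prod_iy_i^{\pi_i}\le Y$ and $t_0=0$. Given an input on $[0,t_{k-1}]$, extend it by zero for one time unit. Let $G_k\in(0,1]$ be the supremum of $G(t)$ over all $t\ge t_{k-1}+1$ and all admissible continuations. Choose a continuation and a time $t_k\ge t_{k-1}+1$ with $G(t_k)+G(t_k)^2\ge G_k$.

Put $\varepsilon_k=Y(t_k)$. Every admissible continuation from time $t_k$ then satisfies

$$\int_{t_k}^t\langle\mathbf 1-y,h\rangle\,ds=\log\frac{G(t)}{G(t_k)}\le\varepsilon_k\qquad(t\ge t_k). \tag{15}$$

The recursively constructed input is admissible, so Lemma 1 applies to it. Thus $\varepsilon_k\to0$, $\|x^\perp(t_k)\|\le C\varepsilon_k$, and $\|v^\perp(t_k)\|=o(\varepsilon_k)$.

*Step 2: rescaling.* Fix $S\ge1$ and an admissible input $\hat w$. Write $\varepsilon=\varepsilon_k$ and $\sigma=\varepsilon(t-t_k)$. Continue from $t_k$ with $w(t)=\hat w(\sigma)$ for $\sigma\in[0,S]$. Primes denote derivatives in $\sigma$, and constants may depend on $S$. Set

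$$\gamma=c/\varepsilon,\qquad\mu=m/\varepsilon^2=\gamma',\qquad B_k=\max_{[0,S]}(|\gamma|+|\mu|).$$

As long as $Y\le2\varepsilon$, we have $\|q\|\le C\varepsilon$, and so $\|x^\perp\|\le C\varepsilon$ by (4). Hence

$$\langle\mathbf 1-y,h\rangle\ge c^2/C-C\varepsilon^2,\qquad\|h\|\le C(c^2+\varepsilon^2).$$

Together with (15), this gives

$$\int\gamma^2\,d\sigma\le C,\qquad\int\|h\|\,dt\le C\varepsilon. \tag{16}$$

Thus $y_i(t)=y_i(t_k)(1+O(\varepsilon))$. For large $k$, the bound $Y\le2\varepsilon$ therefore holds on the whole window.

By (2), $\|\dot q\|\le C\varepsilon(\|h\|+|m|+\|v^\perp\|)$. Integrating (4) and absorbing the last term gives

$$\sup\|v^\perp\|+\int\|v^\perp\|\,dt\le o(\varepsilon)(1+B_k). \tag{17}$$

Also by (2), $\dot m=-Ym+\langle(\mathbf 1-y)h,q\rangle-\langle y,Wv^\perp\rangle$. After integration this becomes

$$\mu(\sigma)=\mu(0)-\int_0^\sigma\mu+\int_0^\sigma\frac{\langle(\mathbf 1-y)h,q\rangle}{\varepsilon^3}+o(1+B_k). \tag{18}$$

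The second integral is $O(1)$ by (16).

Suppose that $B_k\to\infty$ along a subsequence. By (18) and Gronwall's lemma, $(\gamma,\mu)/B_k$ converges uniformly, along a further subsequence, to a nonzero solution of $\gamma'=\mu$, $\mu'=-\mu$. By (16), its first component vanishes identically, which is impossible. So $B_k$ is bounded.

The triple $(\gamma(0),\mu(0),y(t_k)/\varepsilon)$ does not depend on $S$ or $\hat w$. Pass to a subsequence along which it converges to $(\gamma_0,\mu_0,\omega)$. Since $\pi^\top\omega=1$ and $p$ has no zero entry, $D:=\omega p\ne0$.

Uniformly on the window, $x=O(\varepsilon)$ and $q/\varepsilon\to D$. Moreover $v=o(\varepsilon)$, by (17) and $m=O(\varepsilon^2)$. Thus $d/\varepsilon\to D$ and $x^\perp/\varepsilon\to\Xi$, where $L\Xi=D$ and $\pi^\top\Xi=0$. Define

$$X(\gamma)=\gamma\mathbf 1+\Xi,\qquad Q_w(\gamma)=\langle\rho X(\gamma)^2-(\mathbf 1+w)D^2,\,D\rangle .$$

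We pass to the limit in (18), using Gronwall's lemma, and then in (15). For every admissible $\hat w$, the solution of

$$\gamma''+\gamma'=Q_{\hat w(\sigma)}(\gamma),\qquad(\gamma,\gamma')(0)=(\gamma_0,\mu_0), \tag{19}$$

exists for all $\sigma\ge0$ and satisfies

$$\int_0^S\pi^\top\big(\rho X(\gamma)^2-(\mathbf 1+\hat w)D^2\big)\,d\sigma\le1\qquad\text{for all }S\ge1. \tag{20}$$

*Step 3: the limit equation.* Suppose that $\hat w$ is eventually equal to a constant $w\in[-\delta,0)^n$ with $Q_w\not\equiv0$. From then on, the energy

$$E_w=\tfrac12\gamma'^2+U_w(\gamma),\qquad U_w(\gamma)=-\int_0^\gamma Q_w,$$

has derivative $-\gamma'^2$. By (20), $\gamma$ is bounded along a sequence of times tending to infinity. Since $E_w$ is nonincreasing, $\gamma'$ is bounded along the same sequence.

The omega-limit set is therefore nonempty. The energy is constant on it, so it consists of equilibria. There are at most two of these, so the solution converges to one of them, say $(\gamma_w,0)$. By (20),

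$$\|\sqrt\rho\,X(\gamma_w)\|^2\le\pi^\top\big((\mathbf 1+w)D^2\big)<\|D\|^2 .$$

Lemma 4 now gives $Q_w'(\gamma_w)=2\langle\rho X(\gamma_w),D\rangle>0$.

The polynomials $Q_w$ have degree at most two and differ only in their constant terms. So $J=\{Q_w'>0\}$ is an interval independent of $w$, and each $U_w$ is strictly concave on $J$. Thus $\gamma_w$ is the unique maximizer of $U_w$ on $J$, whatever the earlier values of $\hat w$.

Since $D\ne0$, we can choose $w,\tilde w\in[-\delta,0)^n$ such that $Q_w$ and $Q_{\tilde w}$ are distinct and nonzero. Then $\gamma_w\ne\gamma_{\tilde w}$, so $U_{\tilde w}(\gamma_w)<U_{\tilde w}(\gamma_{\tilde w})$. Apply $w$ until the solution of (19) is so close to $(\gamma_w,0)$ that $E_{\tilde w}<U_{\tilde w}(\gamma_{\tilde w})$, and then switch to $\tilde w$. The solution must converge to $(\gamma_{\tilde w},0)$, but its energy is too low to do so. This contradiction proves the theorem. ∎

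**Remark 3.** Theorem 2 covers every group with a common conviction, and every group with all $\rho_i\ge4$. It extends to reducible $W$: apply it to a closed strongly connected class, noting that an agent who listens only to itself never loses leadership.

**Remark 4.** The word "robust" cannot be dropped. Take $W_{12}=W_{21}=1$, $\rho_1=\rho_2<4$, $p_2=-p_1$, $y_1(0)=y_2(0)$, and $w=0$. By symmetry, $h_1=h_2=(\rho_1-4)x_1^2$ and $\dot x_1=-(2-y_1)x_1+y_1p_1$. A positive limit of $y_1$ would give a nonzero limit of $x_1$, and hence a negative limit of $h_1$. So $y\to0$, although $\Delta=0$.

### C. Optimality of the threshold

Two agents suffice to show that Theorem 2 fails for every larger spread.

**Theorem 3.** *For every $\Delta>1/2$, there are a strongly connected two-agent network and convictions with spread $\Delta$ for which leadership goes extinct robustly from a nonempty open set of initial conditions $(x(0),y(0))$ satisfying Assumption 1.*

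*Proof.* We choose the parameters, construct a trapping set, and show that it can be reached from an initial condition with $x(0)=p$.

*Step 1: parameters.* Let $b=\Delta/(2\Delta-1)>1/2$, and set

$$\rho_1=(b+\Delta)^{-2},\qquad\rho_2=b^{-2},\qquad X=(b+\tfrac12,\,b-\tfrac12).$$

Then $\rho_iX_i^2<1$. Also $X_1/X_2=1+2\Delta/b<(1+\Delta/b)^2$, so $\rho_1X_1<\rho_2X_2$. Choose $\zeta>0$ so that $\nu_i=(\rho_iX_i^2+\zeta)^{1/2}<1$, and put $W_{12}=\nu_1$ and $W_{21}=\nu_2$.

With $\Lambda=\nu_1+\nu_2$, we have $\pi=(\nu_2,\nu_1)/\Lambda$. Let

$$z=(\pi_2,-\pi_1),\qquad D=Lz=\Lambda z=(\nu_1,-\nu_2),$$

$$P(\gamma)=\rho(\gamma\mathbf 1+z)^2-D^2,\qquad Q(\gamma)=\langle P(\gamma),D\rangle .$$

We can write $X=\gamma_*\mathbf 1+z$, and then

$$P(\gamma_*)=-\zeta\mathbf 1,\qquad Q(\gamma_*)=0,\qquad Q'(\gamma_*)=2\pi_1\nu_1(\rho_1X_1-\rho_2X_2)<0 .$$

*Step 2: a trapping set.* Suppose that $\|p-z\|\le\delta$ and $|w_i|\le\delta$. Write $x=c\mathbf 1+uz$, where $u=x_1-x_2$. For $u>0$, set $\gamma=c/u$, $\mu=m/u^2$ and $\chi=\dot u/u^2$.

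Let $V$ be a strict quadratic Lyapunov function for the Hurwitz matrix $\begin{pmatrix}0&1\\Q'(\gamma_*)&-\Lambda\end{pmatrix}$, and consider

$$\Omega''=\{u>0,\ \ V(\gamma-\gamma_*,\mu)\le\eta^2,\ \ |\chi|\le\eta^2,\ \ Y\le\varepsilon\}.$$

We take $\eta$ small and $\varepsilon,\delta\le\eta^3$. We have $q=d+v=uD+u^2(\mu\mathbf 1+\chi z)$, so $q^\perp=u(\Lambda+u\chi)z$. Since $u\le2$ and $\|q\|\le CY$, it follows that $u\le CY$ in $\Omega''$. Consequently,

$$y=\frac{q}{p-Wx}=u\big(\Lambda\mathbf 1+O(u+\delta)\big),\qquad h=u^2\big(P(\gamma)+O(\delta)\big).$$

In particular $u\asymp Y$, so $u$ cannot vanish in finite time. From (2) we get $\dot q=O(u^3)$ and

$$
\dot\gamma=u(\mu-\gamma\chi),\qquad
\dot\mu=u\big(Q(\gamma)-\Lambda\mu+O(|\chi|+u+\delta)\big),\qquad
\dot\chi=-\Lambda\chi+O(u).
$$

On $V=\eta^2$, this gives $\dot V\le u(-\eta^2/C+C\eta^3)<0$. On $|\chi|=\eta^2$, it gives $\chi\dot\chi<0$. Throughout $\Omega''$ we have $h_i\le-\zeta u^2/2$, so $\dot Y\le-Y^3/C$. A solution that enters the interior of $\Omega''$ therefore remains in it, and $y\to0$.

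*Step 3: reaching the set.* Let $w=0$, let $a>0$ be small, and put $T=a^{-1/8}$. For a constant $\beta$ fixed below, take

$$x(0)=p=z+a\beta\mathbf 1,\qquad y_i(0)=a\Lambda(1+\vartheta_i)\exp\Big(-\frac{P_i(0)}{2\Lambda}\Big),$$

where $|\vartheta_1|\le\sqrt a$ and $\vartheta_2=0$. As long as $y=O(a)$ and $t\le T$,

$$x=e^{-\Lambda t}z+O(a(1+t)),\qquad h=e^{-2\Lambda t}P(0)+O\big(a(1+t)e^{-\Lambda t}+a^2(1+t)^2\big).$$

Integrating the leadership equation yields

$$y_i(t)=a\Lambda(1+\vartheta_i)\exp\Big(-\frac{e^{-2\Lambda t}P_i(0)}{2\Lambda}\Big)(1+O(a)).$$

Hence $y=O(a)$ on all of $[0,T]$, and

$$q_i(t)=a(1+\vartheta_i)\big(D_i+F_i(t)\big)+O(a^{15/8}),$$

where $F(t)=O(e^{-\Lambda t})$ does not depend on $a$, $\beta$ or $\vartheta_1$. Set $\beta=\gamma_*-\int_0^\infty\pi^\top F\,dt$.

Since $m(T)=a\pi_1\nu_1\vartheta_1+O(a^{15/8})$, the intermediate value theorem provides $\vartheta_1$ with $m(T)=0$. Integrating $\dot c=\pi^\top q$ gives $c(T)=a\gamma_*+O(a^{11/8})$.

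The equation $\dot u=-\Lambda u+q_1-q_2$ gives $u=a+O(a^{3/2})$ on $[T/2,T]$. On that interval $x=O(a)$ and $v=q-uD=O(a^{3/2})$, so $\dot q=O(a^{5/2})$ by (2). The equation $\ddot u=-\Lambda\dot u+\dot q_1-\dot q_2$ then gives $\dot u(T)=O(a^{5/2})$.

Thus $(\gamma,\mu,\chi,Y)(T)\to(\gamma_*,0,0,0)$ as $a\to0$. Fix $a$ so small that $\|p-z\|<\delta$ and all inequalities defining $\Omega''$ are strict at time $T$. By continuous dependence, they remain strict for nearby initial conditions and all sufficiently small inputs. Step 2 completes the proof. ∎

## V. Conclusion

The instability of leaderless equilibria does not guarantee that leadership survives. For two nearly homogeneous camps with weak convictions, leadership collapses when one camp has the larger centrality and the other has the larger product of centrality and root conviction. In general, robust extinction requires a conviction spread above $1/2$, and every such spread allows it on some network.

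Three questions remain open. The first is to extend Theorem 1 to widely dispersed initial opinions. The second is to compute the threshold spread of a given network. The third is whether, for $\Delta\le1/2$, the initial conditions leading to extinction in the unperturbed model always form a null set.
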